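# No Middle Ground: Which Representation Hypotheses Can Causal Abstraction Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Causal abstraction** explains a neural network by aligning it with an algorithm through a bijection on its hidden states. Sutter et al. (2025) proved that if every bijection is allowed, essentially every algorithm explains every network. Linear maps avoid this conclusion, but they cannot expose non-linear features. One would therefore like a family of maps in between. In this work, we determine which families are available if re-encodings may be composed and undone. We first prove a structure theorem: every homogeneous, trainable group of smooth maps consists of a finite-dimensional part and a part that moves any number of generic hidden states independently. We then classify the **neutral** groups, those that build in no feature in advance. Each is affine in one fixed coordinate system, or is the connected isometry group of a symmetric space such as hyperbolic space, or makes causal abstraction **vacuous**. Finally, we remove the smoothness assumption for groups containing the rigid motions: a *single* non-affine, locally bi-Lipschitz map already makes such a group vacuous. The non-linear representation dilemma thus becomes an impossibility theorem. A family of alignment maps can have any three, but never all four, of the following properties: it is a group, it contains the rigid motions, it contains such a non-affine map, and it is not vacuous.

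## 1 Introduction

Mechanistic interpretability seeks the algorithms that neural networks implement. Causal abstraction makes "implement" precise by asking that interventions on the network and on the algorithm have matching effects (Beckers and Halpern, 2019; Geiger et al., 2025a). Since variables rarely coincide with neurons, hidden states are first re-encoded by a bijection, the **alignment map**. Every claim of implementation is therefore relative to a family of admissible maps (Geiger et al., 2025b). Distributed alignment search (DAS; Geiger et al., 2024) uses orthogonal ones.

Sutter et al. (2025) showed how much depends on this choice. With arbitrary bijections, any algorithm abstracts any network that meets mild assumptions. Yet some features appear to be encoded non-linearly (Csordás et al., 2024; Engels et al., 2025). They named this tension the **non-linear representation dilemma**. Their theorem concerns only the largest possible family, and its proof builds a discontinuous map point by point. It leaves open whether a well-chosen smaller family could be both non-linear and informative.

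We study this question under one requirement: being a re-encoding should be an equivalence relation. If we may re-encode a layer, we should be allowed to undo this, or to re-encode the result. The admissible maps then form a group. We prove three theorems about such groups.

1. Every homogeneous, trainable group of smooth maps has a foliation of the hidden space. Across its leaves, finitely many states determine a map's motion. Along its leaves, any number of generic states can be moved independently (Theorem 1).
2. If the group privileges no feature, it is linear, geometric, or able to interpolate every finite set of states (Theorem 2). In the last case, causal abstraction is vacuous.
3. Rigid motions together with any one non-affine, locally bi-Lipschitz map generate a vacuous group (Theorem 3). The map may have kinks, and it may be arbitrarily close to the identity.

The assumptions of Theorem 2 never mention linearity. The theorem thus gives a reason for the linear representation hypothesis that does not depend on simplicity, and it lists the only neutral alternatives that could be informative.

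## 2 Background

We use the setting of Sutter et al. (2025), in lighter notation. A task is a function $\mathtt T:\mathcal X\to\mathcal Y$, where $\mathcal Y$ is finite and $|\mathcal Y|\ge2$.

### 2.1 Algorithms

An **algorithm** is a finite, acyclic, deterministic causal model. Each inner node $\eta$ computes a value $v_\eta$ from the input and the values of its parents. The output is a function of the input and the inner nodes. Without interventions, the output on $x$ must be $\mathtt T(x)$.

An **experiment** $e$ is defined recursively, with finite nesting. It consists of a base input $x$, a possibly empty set $S$ of inner nodes, and a source experiment $e_\eta$ for each $\eta\in S$. To run it on the algorithm, we set $v_\eta(e)=v_\eta(e_\eta)$ for $\eta\in S$ and compute all other nodes as usual from $x$. Experiments are the input-restricted interventions of Sutter et al. An experiment is **over** $\mathcal X_0\subseteq\mathcal X$ if all inputs occurring in it lie in $\mathcal X_0$.

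### 2.2 Deep Neural Networks

A **network** of width $d\ge2$ computes hidden states $h_1=f^0(x)$ and $h_{\ell+1}=f^\ell(h_\ell)$ in $\mathbb R^d$, followed by scores $f^L(h_L)\in\mathbb R^{\mathcal Y}$. The maps $f^1,\dots,f^L$ are continuous. The network **predicts** $y$ if $y$ has the strictly largest score.

## 3 Causal Abstraction

A **placement** gives each inner node $\eta$ a layer and a non-empty block $B_\eta\subset\{1,\dots,d\}$ of coordinates. Parents must lie in earlier layers than their children. Blocks in the same layer must be disjoint and leave at least one coordinate unused.

Given bijections $\phi_1,\dots,\phi_L$ of $\mathbb R^d$, we run an experiment $e$ on the network as follows. At layer $\ell$, apply $\phi_\ell$ to the current state. For each $\eta\in S$ in this layer, overwrite block $B_\eta$ with the same block of $z_\ell(e_\eta)$. Call the resulting latent vector $z_\ell(e)$, and continue from $\phi_\ell^{-1}(z_\ell(e))$.

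**Definition 1 (after Sutter et al., 2025).** Let $\mathcal V$ be a family of bijections of $\mathbb R^d$. Given a placement, an algorithm is a **$\mathcal V$-abstraction** of a network on $\mathcal X_0$ if there are maps $\phi_\ell\in\mathcal V$ and functions $\tau_\eta$ with the following properties. In every experiment $e$ over $\mathcal X_0$, the network predicts the algorithm's output, and $\tau_\eta$ sends the latent block of $\eta$ to $v_\eta(e)$.

For a distribution on experiments, the **interchange intervention accuracy** (IIA) is the probability that the network predicts the algorithm's output.

### 3.1 Vacuous Families

Following the assumptions of Sutter et al., we call a network **admissible** if:

- the map $x\mapsto h_L$ is injective;
- at each layer, every $y\in\mathcal Y$ is predicted from some state in $\mathbb R^d$;
- it predicts $\mathtt T(x)$ on every input $x$.

**Definition 2.** A family $\mathcal V$ is **vacuous** if every algorithm for a task is a $\mathcal V$-abstraction of every admissible network for that task, under every placement and on every finite $\mathcal X_0$.

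If $\mathcal X$ is countable, any distribution on experiments puts mass at least $1-\varepsilon$ on experiments over some finite set. A vacuous family therefore reaches population IIA arbitrarily close to one.

We call $\mathcal V$ **universal** if, for every $n$, it can send any $n$ distinct states to any $n$ distinct states, in order. The following two propositions connect the geometry of a family to its behaviour in causal abstraction. The first adapts the construction of Sutter et al.

**Proposition 1.** *Every universal family is vacuous.*

**Proposition 2.** *Let $\mathcal V=\{\phi_\theta\}$, where $(\theta,h)\mapsto\phi_\theta(h)$ is semi-algebraic. Consider a task with $\mathcal X$ infinite and $|\mathcal Y|=2$, and a network whose layers $f^1,\dots,f^L$ are definable in the real exponential field. For every $\varepsilon>0$, there are an algorithm for the task, with one inner node, and a finite set of experiments on which all placements and all maps in $\mathcal V$ have IIA at most $\frac12+\varepsilon$. In particular, $\mathcal V$ is not vacuous.*

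*Proof.* Both propositions are proved in App. D. ∎

Layers built from affine maps, ReLU, sigmoids, softmax and layer normalisation are definable in this sense.

### 3.2 Representation Hypotheses

Let $G$ be a group of $C^\infty$ diffeomorphisms of $\mathbb R^d$. A **path** in $G$ is a family $(g_t)_{t\in\mathbb R}$ of its elements such that $g_0=\mathrm{id}$ and $(t,h)\mapsto g_t(h)$ is smooth. We call $G$ **trainable** if each of its elements equals $g_1$ for some path.

**Definition 3.** A **representation hypothesis** is a trainable group of diffeomorphisms of $\mathbb R^d$. It is **homogeneous** if it can send any state to any other.

Take any smooth invertible layer whose parameters range over a connected manifold and which can represent the identity. Stacks of this layer and its inverse form a representation hypothesis. We assume neither that $G$ is topologically closed nor that it contains a non-trivial linear map.

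**Definition 4.** A group $G$ **respects** a function $\pi$ on $\mathbb R^d$ if $\pi(h)=\pi(h')$ implies $\pi(g(h))=\pi(g(h'))$ for all $g\in G$. A **privileged feature** is a respected function that is neither constant nor injective. A hypothesis is **neutral** if it has no privileged feature.

A privileged feature is one that no admissible map can mix with the rest of the state. It is singled out before any network is examined. Coordinatewise maps, for example, privilege every neuron, as the privileged bases hypothesis intends.

The **rigid motions** $h\mapsto Rh+b$, with $R\in\mathrm{SO}(d)$, are neutral. Indeed, suppose a respected function agrees on one pair at distance $r>0$. It then agrees on all such pairs, and chains of them connect any two states. Rigid motions produce exactly the interventions used by DAS, because shifting or negating a latent coordinate does not change an intervention.

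## 4 Neutral Hypotheses are Linear, Geometric, or Vacuous

We begin with a theorem that does not require neutrality. Recall that a foliation partitions $\mathbb R^d$ into connected immersed submanifolds, its **leaves**, which locally look like parallel planes. We allow both extremes: the leaves may be single points, or there may be only one leaf.

Given a foliation, a tuple $(h_1,\dots,h_n)$ of distinct states is **free** if $G$ can send it to every tuple obtained by moving each $h_i$ slightly within its own leaf. We write $G_h$ for the subgroup fixing $h$. Two states $h,h'$ are **separated** if $G_h$ and $G_{h'}$ together generate $G$.

**Theorem 1.** *For every homogeneous representation hypothesis $G$, there is a smooth foliation of $\mathbb R^d$ whose leaves are permuted by $G$ and which has the following properties.*

1. *There is a finite set $P$ of states such that every path in $G$ fixing $P$ pointwise keeps every state on its leaf.*
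2. *For every $n$, the free $n$-tuples contain an open dense set.*
3. *Every tuple of pairwise separated states is free.*
4. *If the leaves are points, then $G$ is a finite-dimensional connected Lie group acting smoothly.*

*Proof.* See App. A. ∎

For affine maps, the leaves are points. For coupling maps $(a,b)\mapsto(a+c,\,b+u(a))$ with $u$ an arbitrary smooth function, the leaves are the level sets of $a$. For coordinatewise increasing maps there is one leaf, and a tuple is free exactly when no two of its states agree in any coordinate.

The main step is item 3, which turns a condition on pairs into a conclusion about arbitrarily long tuples. In a neutral hypothesis, all pairs are separated and the foliation must be one of the two extremes. This leads to our classification.

**Theorem 2.** *Every neutral representation hypothesis $G$ is of exactly one of the following kinds.*

- ***Linear.*** *There is a diffeomorphism $\psi$ of $\mathbb R^d$ such that $\psi G\psi^{-1}$ consists of affine maps and contains all translations.*
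- ***Geometric.*** *$\mathbb R^d$ has a Riemannian metric making it an irreducible symmetric space of non-compact type, and $G$ is the identity component of its isometry group.*
- ***Universal.*** *$G$ is universal, and hence vacuous.*

*Proof.* See App. B. ∎

All three kinds occur. Examples are the rigid motions, the orientation-preserving isometries of hyperbolic space, and the orientation-preserving diffeomorphisms. By Cartan's classification of symmetric spaces (Helgason, 1978, Ch. X), each width admits only finitely many geometric hypotheses up to a change of coordinates.

A geometric hypothesis containing $\mathrm{SO}(d)$ has constant sectional curvature, so its space is hyperbolic. In standard coordinates, its maps send $h$ to the last $d$ entries of
$$\Lambda\begin{pmatrix}\sqrt{1+\|h\|^2}\\ h\end{pmatrix},\qquad \Lambda\in \mathrm{SO}^+(1,d).$$
This family is semi-algebraic, and so it is not vacuous by Proposition 2.

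## 5 One Non-Linear Map is Enough

Theorem 2 assumes smoothness, which excludes ReLU coupling layers. For groups containing the rigid motions, we can drop both smoothness and trainability. We call a bijection **locally bi-Lipschitz** if it and its inverse are locally Lipschitz.

**Theorem 3.** *Let $G$ be any group of bijections of $\mathbb R^d$ that contains the rigid motions and at least one non-affine, locally bi-Lipschitz map. Then $G$ is universal, and hence vacuous.*

*Proof.* See App. C. ∎

**Corollary 1.** *No family of alignment maps has all four of the following properties, although any three can hold together.*

1. *It is closed under composition and inversion.*
2. *It contains the rigid motions.*
3. *It contains a non-affine, locally bi-Lipschitz map.*
4. *It is not vacuous.*

*Proof.* The first claim is Theorem 3. Rigid motions together with one non-affine, piecewise linear coupling layer lack only property 1. Hyperbolic isometries lack only property 2. Affine maps lack only property 3. In these three cases, property 4 follows from Proposition 2. The family of all bijections lacks only property 4. ∎

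## 6 Discussion

**Regularity does not resolve the dilemma.** One might hope to escape the theorem of Sutter et al. by requiring maps to be analytic, volume-preserving, piecewise linear, or polynomial with polynomial inverse. Theorem 3 shows that each of these families is vacuous. A bound on depth or size does help, by Proposition 2, but it gives up transitivity. Take any inverse-closed family with properties 2 and 3 above. On finite data, a finite chain of re-encodings, each of them permitted, turns any admissible network into one that implements the chosen algorithm on individual blocks of neurons.

**Hypotheses with privileged features.** Theorem 1 also applies to these when they are homogeneous. Consider interventions at one layer under $\phi\in G$, and suppose that the distinct states occurring before and after intervention form a free tuple. Let $g\in G$ fix the former states and move the remaining ones along their leaves. Then $\phi\circ g^{-1}$ produces the same latent values as $\phi$, but steers each new state separately. Coordinatewise maps escape this because interventions create states with shared coordinates, and such tuples are not free.

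**Non-vacuity is not faithfulness.** Linear maps can exploit dormant pathways (Makelov et al., 2024) and find parasite features (Sutter et al., 2026). Those results exhibit particular false positives for particular families. Ours identify the families that accept every algorithm. The closest work in spirit is that of Lee and Kondor (2026), who show that finite-dimensional, affine-invariant spaces of probes consist of polynomials. For alignment maps, Theorem 3 shows that closure under composition and inversion collapses any such hierarchy: nothing informative lies above degree one.

**Interpolation by invertible networks.** Sufficient conditions for universal interpolation are known for controlled differential equations (Cuchiero et al., 2020; Duan and Cai, 2025). Closest to Theorem 3, Cheng et al. (2023) prove that the flows of an affine-invariant family of vector fields are universal exactly when one field is non-affine. Theorem 3 needs only rigid motions and one map, which need not belong to a flow. Theorems 1 and 2 assume no linear symmetry at all. Like Cheng et al., we use the standard passage from a rank condition to open orbits.

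**Transformation groups.** In group-theoretic terms, neutral means primitive and universal means highly transitive. Michor and Vizman (1994) prove high transitivity for the classical diffeomorphism groups, and Kaplan and Simon (2016) prove a maximality theorem for the affine group over $\mathbb Q$. Cartan's classification of primitive infinite pseudogroups (see Singer and Sternberg, 1965) concerns local behaviour, which does not determine what a group can do to several points at once. For instance, maps commuting with integer translations are locally arbitrary but not universal.

Our proof borrows the filtration by jets, and the use of Hilbert's basis theorem, from the theory of transitive Lie algebras (Guillemin and Sternberg, 1964; Guillemin, 1968). Tracking the elements that act locally finitely on a module is an idea from representation theory (Fernando, 1990). The finite-dimensional part of App. B is classical Lie theory.

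## 7 Conclusion

We asked whether a consistent notion of re-encoding can lie between linear and arbitrary maps. If it contains the rigid motions and its maps are locally bi-Lipschitz, it is affine or vacuous. If it is smooth, trainable and neutral, the only further candidates are affine maps in other coordinates and the isometries of symmetric spaces. An analyst who wants non-linear causal abstraction must therefore commit to something in advance: a feature, a coordinate system, a geometry, or a complexity bound that does not survive composition.

**Limitations.** Our results concern existence. They do not bound the depth of an alignment map or show that it can be learned from samples. Theorems 1 and 2 assume smoothness and homogeneity, and we do not decide which non-neutral hypotheses are vacuous. For linear and geometric hypotheses, we prove non-vacuity only in coordinates where the maps are semi-algebraic. Whether hyperbolic alignment maps reveal useful structure in trained models is an empirical question that we have not tested.

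## A Proof of Theorem 1

Throughout this appendix, $G$ is a homogeneous representation hypothesis. In Apps. A–C, the letters $p,q,x,y$ denote points of $\mathbb R^d$.

### A.1 Notation

**Vector fields.** We give the smooth vector fields the topology of uniform convergence of all derivatives on compact sets. We write
$$[\zeta,\xi]=(D\xi)\zeta-(D\zeta)\xi,\qquad g^*\xi=(Dg)^{-1}(\xi\circ g).$$
The **velocity** of a path at time $t$ is $\zeta_t=(Dg_t)^{-1}\partial_tg_t$. It is the initial velocity of the path $s\mapsto g_t^{-1}\circ g_{t+s}$, and
$$\frac{d}{dt}\,g_t^*\xi=[\zeta_t,\,g_t^*\xi].\tag{1}$$

Let $\mathfrak g_0$ be the set of initial velocities of paths in $G$. Composing, rescaling and conjugating paths shows that it is a vector space preserved by every $g^*$. Let $\mathfrak g$ be its closure. A continuous linear map to a finite-dimensional space has the same image on $\mathfrak g_0$ as on $\mathfrak g$.

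An **invariant space** is a closed linear space $\mathfrak m$ of smooth fields preserved by every $g^*$. By (1) and continuity, $[\mathfrak g,\mathfrak m]\subseteq\mathfrak m$. In particular, $\mathfrak g$ is a Lie algebra. We write
$$\mathfrak m(x)=\{\xi(x):\xi\in\mathfrak m\},\qquad \mathfrak g_x=\{\zeta\in\mathfrak g:\zeta(x)=0\}.$$
Given paths $\gamma^1,\dots,\gamma^m$, their **product** is $\Gamma(\theta)=\gamma^1_{\theta_1}\circ\dots\circ\gamma^m_{\theta_m}$.

**Jet functionals.** Fix an invariant space $\mathfrak m$. Let $N_x^k$ be the span, in the dual of $\mathfrak m$, of the functionals
$$\lambda_{\alpha,i}(\xi)=\partial^\alpha\xi_i(x),\qquad |\alpha|\le k.$$
Put $N_x^{-1}=0$ and $N_x=\bigcup_kN_x^k$. By the chain rule, $N^k_x\circ g^*=N^k_{g(x)}$.

A field $\zeta\in\mathfrak g$ acts on functionals by $(\lambda\cdot\zeta)(\xi)=\lambda([\zeta,\xi])$. A space of functionals is **stable** if every $\zeta\in\mathfrak g$ preserves it. Leibniz's rule gives
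$$\lambda_{\alpha,i}\cdot\zeta\equiv\sum_j\zeta_j(x)\,\lambda_{\alpha+e_j,i}\pmod{N_x^{|\alpha|}}.\tag{2}$$
Thus $N_x$ is stable, and $\mathfrak g_x$ preserves each finite-dimensional space $N_x^k$.

### A.2 Main Argument

We use six lemmas, stated and proved in App. A.3. Take $\mathfrak m=\mathfrak g$. By Lemma 4, all the spaces $N_x$ have the same largest finite-dimensional stable subspace $F$, and $F\circ g^*=F$ for all $g\in G$. Hence
$$\mathfrak i=\{\xi\in\mathfrak g:\lambda(\xi)=0\text{ for all }\lambda\in F\}$$
is an invariant space of finite codimension. A functional on $\mathfrak g$ vanishes on $\mathfrak i$ exactly when it lies in $F$. Our foliation is the one given by Lemma 1, with tangent spaces $\mathfrak i(x)$.

**Item 1.** Consider the functionals $\xi\mapsto\langle a,\xi(x)\rangle$, for all $x$ and all $a\perp\mathfrak i(x)$. They lie in $F$, so finitely many of them span the rest. Let $P$ be the set of their base points. A path fixing $P$ has velocities that vanish on $P$. These velocities are then tangent to the leaves everywhere, and Lemma 1 applies.

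**A criterion for freeness.** Let $\Omega_n$ be the set of tuples of distinct points for which the evaluation map
$$\mathfrak i\longrightarrow\mathfrak i(x_1)\oplus\dots\oplus\mathfrak i(x_n)\tag{3}$$
is onto. This set is open. We claim that its tuples are free.

First, every $\zeta\in\mathfrak i\cap\mathfrak g_0$ is the initial velocity of a path that keeps each point on its leaf. To see this, take a path $g_t$ with $\zeta_0=\zeta$, and a product $\Gamma$ of paths whose initial velocities form a basis of $\mathfrak g/\mathfrak i$. The fields $\beta_j(\theta)=(D\Gamma)^{-1}\partial_{\theta_j}\Gamma$ lie in $\mathfrak g$, and they remain a basis modulo $\mathfrak i$ for small $\theta$. The family $g_t\circ\Gamma(\theta(t))$ has velocity
$$\Gamma(\theta)^*\zeta_t+\sum_j\dot\theta_j\,\beta_j(\theta).$$
Requiring this field to lie in $\mathfrak i$ is a smooth ordinary differential equation for $\theta$. Its local solution with $\theta(0)=0$ has $\dot\theta(0)=0$, because $\zeta\in\mathfrak i$. Reparametrising time away from $0$ gives a path with initial velocity $\zeta$ and all velocities in $\mathfrak i$. By Lemma 1, this path keeps points on their leaves.

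Second, the continuous map $\mathfrak g\to(\mathfrak g/\mathfrak i)\times(\mathbb R^d)^n$, given by projection and evaluation, has the same image on $\mathfrak g_0$. So (3) remains onto when restricted to $\mathfrak i\cap\mathfrak g_0$.

We can therefore choose finitely many leaf-preserving paths whose initial velocities span the right side of (3). Their product, applied to the tuple, is a submersion at $\theta=0$ into the product of the $n$ leaves. Its image contains a neighbourhood of the tuple, which proves the claim.

**Item 2.** We show by induction that $\Omega_n$ is dense, starting from $\Omega_1=\mathbb R^d$. Fix $(x_1,\dots,x_{n-1})\in\Omega_{n-1}$, and let $\mathfrak k$ consist of the fields in $\mathfrak i$ that vanish at these points. This space has finite codimension in $\mathfrak g$. By Lemma 6, $\mathfrak k(y)=\mathfrak i(y)$ for a dense set of $y$. Each such $y$ distinct from the $x_j$ extends the tuple to one in $\Omega_n$.

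**Item 3.** Let $x_1,\dots,x_n$ be pairwise separated, with $n\ge2$. Put $\lambda_j(\xi)=\langle a_j,\xi(x_j)\rangle$, and suppose that $\sum_j\lambda_j$ vanishes on $\mathfrak i$. This sum lies in $F\subseteq N_{x_2}$, so
$$\lambda_1\in N_{x_1}\cap(N_{x_2}+\dots+N_{x_n}).$$
Lemma 5 gives $\lambda_1\in F$, and thus $a_1\perp\mathfrak i(x_1)$. By symmetry, $a_j\perp\mathfrak i(x_j)$ for every $j$. Hence (3) is onto and the tuple is free.

**Item 4.** If the leaves are points, then $\mathfrak i=0$, so $\mathfrak g=\mathfrak g_0$ is finite-dimensional. Let $\Gamma$ be a product of paths whose initial velocities form a basis. For small $\theta$, the fields $(\partial_{\theta_j}\Gamma)\circ\Gamma^{-1}$ also form a basis of $\mathfrak g$. Given $\xi\in\mathfrak g$, solve
$$\sum_j\dot\theta_j\,(\partial_{\theta_j}\Gamma)\circ\Gamma^{-1}=\xi,\qquad\theta(0)=0.$$
Then $\Gamma(\theta(t))$ is the flow of $\xi$, defined on all of $\mathbb R^d$ for a common interval of times. So $\xi$ is complete and its flow lies in $G$.

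By Palais (1957), the flows of a finite-dimensional Lie algebra of complete fields generate a connected Lie group that acts smoothly and faithfully, with that algebra as its infinitesimal generators. Call this group $\widehat G\subseteq G$. Any path in $G$ solves $\partial_tg_t=\xi_t\circ g_t$ for a smooth curve $\xi_t$ in $\mathfrak g$. This curve also integrates in $\widehat G$, so uniqueness of solutions gives $g_t\in\widehat G$. Hence $G=\widehat G$. ∎

### A.3 Lemmas for Theorem 1

**Lemma 1.** *Let $\mathfrak n\subseteq\mathfrak g$ be an invariant space. The spaces $\mathfrak n(x)$ are the tangent spaces of a foliation whose leaves $G$ permutes. A path whose velocities are tangent to the leaves keeps every point on its leaf. If there is only one leaf, then $\mathfrak n(x)=\mathbb R^d$.*

*Proof.* Invariance gives $Dg(x)\,\mathfrak n(x)=\mathfrak n(g(x))$, so the dimension is constant by homogeneity. Since $[\mathfrak n,\mathfrak n]\subseteq\mathfrak n$, Frobenius's theorem gives the foliation. For a path as stated, $\partial_tg_t(x)=Dg_t(x)\zeta_t(x)\in\mathfrak n(g_t(x))$, so the curve $g_t(x)$ stays in one leaf. Finally, a leaf of dimension below $d$ has measure zero. ∎

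**Lemma 2.** *We have $\mathfrak g(x)=\mathbb R^d$ for all $x$. Every $g\in G_p$ equals $g_1$ for a path that lies in $G_p$.*

*Proof.* Apply Lemma 1 with $\mathfrak n=\mathfrak g$. By trainability, $G$ keeps points on their leaves. By homogeneity, there is then only one leaf.

Now let $g=g_1\in G_p$. We may take the path to be constant for $t\le0$ and for $t\ge1$. Choose a closed ball $B$ centred at $p$ whose interior contains every $g_t(p)$. Take a product $\Gamma$ of paths whose initial velocities span $\mathbb R^d$ at each point of $B$. Let $Q(x)$ be a smooth right inverse, near $B$, of the matrix of these velocities.

The map $(x,v)\mapsto(x,\Gamma(Q(x)v)(x))$ is injective on $B\times\{0\}$ and has invertible derivative there. It is therefore a diffeomorphism near this compact set. Inverting it gives $\delta>0$ and a smooth family $s(x,y)\in G$, for $x\in B$ and $\|x-y\|<\delta$, with $s(x,y)(x)=y$ and $s(x,x)=\mathrm{id}$.

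For $x\in B$, divide the segment from $p$ to $x$ into a fixed number of equal pieces, each shorter than $\delta$. Let $\sigma(x)$ be the composition of the corresponding maps $s$. Then $\sigma$ is smooth, $\sigma(x)(p)=x$ and $\sigma(p)=\mathrm{id}$. The required path is $\sigma(g_t(p))^{-1}\circ g_t$. ∎

Lemmas 3–5 hold for the jet functionals of any invariant space $\mathfrak m$.

**Lemma 3.** *Let $E\subseteq N_x$ be a finite-dimensional space preserved by all velocities of a path $g_t$. Then $E\circ g_t^*=E$.*

*Proof.* For a basis $\lambda_1,\dots,\lambda_r$ of $E$, write $\lambda_i\cdot\zeta_t=\sum_jC_{ij}(t)\lambda_j$. Evaluating on fields dual to this basis shows that $C$ is smooth. By (1), the vector $w(t)=(\lambda_i(g_t^*\xi))_i$ solves $\dot w=Cw$ for every $\xi$. So $\lambda_i\circ g_t^*=\sum_j\Phi_{ij}(t)\lambda_j$, where $\Phi(t)$ is the invertible fundamental matrix of this equation. ∎

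**Lemma 4.** *(a) The space $\operatorname{gr}N_x=\bigoplus_kN_x^k/N_x^{k-1}$ is a finitely generated module over $\mathbb R[\omega_1,\dots,\omega_d]$, on which $\zeta\in\mathfrak g$ acts as multiplication by $\langle\zeta(x),\omega\rangle$. Every stable $A\subseteq N_x$ gives a submodule $\operatorname{gr}A$, whose degree-$k$ part is the image of $A\cap N_x^k$.*

*(b) The space $N_x$ has a largest finite-dimensional stable subspace $F$. It does not depend on $x$, and $F\circ g^*=F$ for all $g\in G$.*

*Proof.* (a) Send $\omega^\alpha e_i\in\mathbb R[\omega]^d$ to the class of $\lambda_{\alpha,i}$ in degree $|\alpha|$. This linear map is onto. By (2), it turns multiplication by $\langle\zeta(x),\omega\rangle$ into the action of $\zeta$. By Lemma 2, every linear form arises in this way. So the kernel is a submodule, and the claims follow.

(b) By Hilbert's basis theorem, increasing chains of submodules of $\operatorname{gr}N_x$ terminate. If $A\subseteq A'$ and $\operatorname{gr}A=\operatorname{gr}A'$, induction on the order gives $A=A'$. Hence increasing chains of stable subspaces terminate too. Finite-dimensional stable subspaces are closed under sums, so there is a largest one, $F_x$. Lemma 3 and trainability give $F_x=F_x\circ g^*\subseteq N_{g(x)}$. Thus $F_x\subseteq F_{g(x)}$, and homogeneity makes all these spaces equal. ∎

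The next lemma is the central one. It says that separated points share only finitely much information about a field.

**Lemma 5.** *If $p$ is separated from each of $q_1,\dots,q_n$, then $N_p\cap(N_{q_1}+\dots+N_{q_n})\subseteq F$.*

*Proof.* The intersection is stable, so it suffices to show that it is finite-dimensional. A **subquotient** of $N_x$ is a space $A/B$, where $B\subseteq A\subseteq N_x$ are stable, with its induced action of $\mathfrak g$.

*Step 1: reduction to two points.* Put $T_j=N_{q_1}+\dots+N_{q_j}$, with $T_0=0$, and $A_j=N_p\cap T_j$. Then $A_j/A_{j-1}$ is a subquotient of $N_p$. It also embeds, compatibly with the action, into
$$T_j/T_{j-1}\cong N_{q_j}/(N_{q_j}\cap T_{j-1}).$$
It is thus enough to prove the following. If $p$ and $q$ are separated, and $M$ is isomorphic to a subquotient of both $N_p$ and $N_q$, then $M$ is finite-dimensional.

*Step 2: locally finite fields.* Let $\mathcal L$ be the set of $\zeta\in\mathfrak g$ for which every element of $M$ lies in a finite-dimensional subspace preserved by $\zeta$. This set depends only on the isomorphism class of $M$. By (2), it contains $\mathfrak g_p$ and $\mathfrak g_q$.

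Write $M=A/B$ with $A\subseteq N_p$, and let $g\in G_p$. By Lemma 2, $g$ is reached by a path with velocities in $\mathfrak g_p$. These velocities preserve $A\cap N_p^k$ and $B\cap N_p^k$ for all $k$. By Lemma 3, the map $R\lambda=\lambda\circ g^*$ therefore induces a linear automorphism of $M$. Since $g^*$ preserves brackets,
$$R(\lambda\cdot g^*\zeta)=(R\lambda)\cdot\zeta.$$
So $\zeta$ and $g^*\zeta$ act on $M$ by conjugate operators, and $g^*\mathcal L=\mathcal L$. Viewing $M$ as a subquotient of $N_q$ gives the same conclusion for $g\in G_q$. As $p$ and $q$ are separated, all of $G$ preserves $\mathcal L$.

*Step 3: locally finite fields span every direction.* The closed span $\mathfrak n$ of $\mathcal L$ is now an invariant space containing $\mathfrak g_p$ and $\mathfrak g_q$. By Lemmas 1 and 2, both $G_p$ and $G_q$ keep every point on its $\mathfrak n$-leaf. Hence so does $G$. There is thus a single leaf, and $\mathfrak n(p)=\mathbb R^d$. We can therefore choose $\zeta^1,\dots,\zeta^d\in\mathcal L$ whose values at $p$ form a basis.

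*Step 4: finite dimension.* Let $\lambda\in A\cap N_p^k$ and $\zeta\in\mathcal L$. By local finiteness, there are $m\ge1$ and scalars $c_j$ such that
$$\lambda\cdot\zeta^m-\sum_{j<m}c_j\,\lambda\cdot\zeta^j\in B,$$
where the exponents here denote repeated action. The sum lies in $N_p^{k+m-1}$. Hence $\langle\zeta(p),\omega\rangle^m$ annihilates the degree-$k$ class of $\lambda$ in $\operatorname{gr}A/\operatorname{gr}B$.

This module is finitely generated, by Lemma 4(a) and Hilbert's basis theorem. By Step 3, each homogeneous generator is annihilated by a power of each of $d$ independent linear forms. The module is therefore finite-dimensional. So $A\cap N_p^k\subseteq B+(A\cap N_p^{k-1})$ for all $k$ above some $k_0$. It follows that $A=B+(A\cap N_p^{k_0})$, and $M$ is finite-dimensional. ∎

**Lemma 6.** *Let $\mathfrak i$ be as in App. A.2. If a linear subspace $\mathfrak k\subseteq\mathfrak g$ has finite codimension, then $\mathfrak k(y)\supseteq\mathfrak i(y)$ for a dense set of $y$.*

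*Proof.* Call a smooth 1-form $a$ on an open set **finite** if the functions $a(\xi)$, for $\xi\in\mathfrak g$, form a finite-dimensional space. Let $W_y$ be the span of the values at $y$ of finite forms. Pull-backs of finite forms by elements of $G$ are finite. So $W$ is $G$-invariant and has constant dimension. Near any point $y$, it therefore has a frame $a^1,\dots,a^r$ of finite forms.

Let $E\subseteq N_y$ be the span of the functionals $\xi\mapsto\partial^\alpha(a^j(\xi))(y)$, over all $\alpha$ and $j$. This space is finite-dimensional because the forms $a^j$ are finite. It is also stable. Indeed,
$$a^j([\zeta,\xi])=\zeta\big(a^j(\xi)\big)-(L_\zeta a^j)(\xi),$$
and the Lie derivative $L_\zeta a^j$ is a section of $W$, hence a smooth combination of the frame. For $\zeta\in\mathfrak g_0$, this last fact follows by differentiating $g_t^*a^j$. For $\zeta\in\mathfrak g$, it follows by taking limits. Thus $E\subseteq F$, and so $W_y$ annihilates $\mathfrak i(y)$.

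Every non-empty open set contains a non-empty open set $U$ on which $\dim\mathfrak k(y)$ is constant. For $y\in U$, any covector annihilating $\mathfrak k(y)$ extends locally to a smooth form annihilating $\mathfrak k$. This form is finite, since $\mathfrak k$ has finite codimension. The covector therefore annihilates $\mathfrak i(y)$, which gives $\mathfrak i(y)\subseteq\mathfrak k(y)$. ∎

## B Proof of Theorem 2

By Lemma 7 below, $G$ is homogeneous and all pairs of distinct points are separated. Apply Theorem 1. The function sending a point to its leaf is respected by $G$, so it is constant or injective.

**One leaf.** By item 3 of Theorem 1, every orbit of $G$ on $n$-tuples of distinct points is open. The space of such tuples is connected, being the complement of finitely many subspaces of codimension $d\ge2$. So there is a single orbit, and $G$ is universal.

**Point leaves.** By item 4, $G$ is a connected Lie group, whose Lie algebra we identify with $\mathfrak g$. Every non-zero ideal $\mathfrak a$ is an invariant space. Lemma 1 and neutrality then give
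$$\mathfrak a(x)=\mathbb R^d\quad\text{for all }x.\tag{4}$$
We distinguish two cases.

*Case 1: $\mathfrak g$ has a non-zero abelian ideal $\mathfrak a$.* By (4), the orbits of the abelian normal subgroup $A=\exp\mathfrak a$ are open, so $A$ is transitive. An element of a transitive abelian group that fixes one point fixes all points. Therefore $\dim\mathfrak a=d$, and $\xi\mapsto\exp(\xi)(p)$ identifies $\mathbb R^d$ with $\mathfrak a$ modulo a discrete subgroup. This subgroup is trivial because $\mathbb R^d$ is simply connected.

Let $\psi:\mathbb R^d\to\mathfrak a\cong\mathbb R^d$ be the inverse diffeomorphism. In these coordinates, $A$ is the translation group and $G_p$ acts by the adjoint action, which is linear. Since $G=AG_p$, the hypothesis is linear.

*Case 2: $\mathfrak g$ is semisimple.* We use the following classical facts.

- A connected Lie group is diffeomorphic to the product of a connected maximal compact subgroup and a Euclidean space. Every compact subgroup lies in a conjugate of that subgroup (Iwasawa, 1949).
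- A connected semisimple group with trivial centre is a product $\prod_iG_i$ of simple groups, with maximal compact subgroups of the form $\prod_iK_i$. For non-compact $G_i$, the Cartan decomposition $\mathfrak g_i=\mathfrak k_i\oplus\mathfrak p_i$ has $\mathfrak p_i$ a non-trivial irreducible $\mathfrak k_i$-module. Moreover, $G_i/K_i$ is an irreducible symmetric space of non-compact type whose connected isometry group is $G_i$ (Helgason, 1978, Chs. V, VI and VIII).

If $z$ is central in $G$, then $G_{z(x)}=G_x$ for all $x$. By Lemma 7, $z=\mathrm{id}$, so the second fact applies.

The bundle $G\to G/G_p=\mathbb R^d$ has a contractible base. Hence $G_p$ is connected and homotopy equivalent to $G$. Take maximal compact subgroups $K'\subseteq G_p$ and $K\subseteq G$ with $K'\subseteq K$. They are homotopy equivalent closed connected manifolds, so they have the same dimension and are equal. Thus $K\subseteq G_p$.

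By (4), $\mathfrak g_p$ contains no non-zero ideal. In particular, no $G_i$ is compact. The spaces $\mathfrak p_i$ are pairwise non-isomorphic irreducible modules over $\mathfrak k=\bigoplus_i\mathfrak k_i$, because $\mathfrak k_i$ acts non-trivially only on $\mathfrak p_i$. So $\mathfrak g_p$ is the sum of $\mathfrak k$ and some of the $\mathfrak p_i$. Including any $\mathfrak p_i$ would include the ideal $\mathfrak g_i$, so $G_p=K$.

If there were two or more factors, $G_1K$ would lie strictly between $G_p$ and $G$, contradicting Lemma 7. So $G$ is simple, $\mathbb R^d=G/K$, and the hypothesis is geometric.

**The kinds are distinct.** Linear hypotheses preserve collinearity in the coordinates $\psi$, and geometric hypotheses preserve distances. Neither kind is therefore universal. A linear hypothesis has a non-trivial abelian normal subgroup, whereas a geometric one has none. ∎

### B.1 A Lemma for Theorem 2

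**Lemma 7.** *A neutral hypothesis $G$ is homogeneous. Its subgroups $G_x$ are maximal and pairwise distinct. In particular, distinct points are separated.*

*Proof.* The function sending a point to its orbit is respected. If it were injective, $G$ would be trivial and the first coordinate would be a privileged feature. So it is constant, and $G$ is homogeneous.

If $G_p\subseteq H\subseteq G$ for a subgroup $H$, the function $g(p)\mapsto gH$ is well defined and respected. It is constant or injective, so $H=G$ or $H=G_p$.

The function $x\mapsto G_x$ is respected too. If it were constant, every $G_x$ would be trivial. By maximality, $G$ would have no proper non-trivial subgroup and would be finite, contradicting homogeneity. So this function is injective. Finally, two distinct maximal subgroups generate $G$. ∎

## C Proof of Theorem 3

Let $\chi\in G$ be locally bi-Lipschitz, and suppose that $G$ is not universal. We show that $\chi$ is affine.

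By Rademacher's theorem, $\chi$ is differentiable almost everywhere. Its derivative is invertible wherever it exists. For $v\in\mathbb R^d$, the field $\xi_v=(D\chi)^{-1}v$ is measurable and locally bounded.

**Step 1: a linear constraint.** Since $G$ is not universal and the space of tuples is connected, some tuple $X=(x_1,\dots,x_n)$ of distinct points is not interior to its orbit. Call a rigid motion $r$ **good** if $\chi$ is differentiable at every $r(x_i)$. For good $r$, the map
$$k_t(y)=(\chi\circ r)^{-1}\big((\chi\circ r)(y)+tv\big)$$
lies in $G$ and is jointly continuous in $(t,y)$. Near $(0,x_i)$, it satisfies
$$k_t(y)=y+t\,(r^*\xi_v)(x_i)+o(|t|+\|y-x_i\|).$$

Suppose that the vectors $((r^*\xi_v)(x_i))_{i\le n}$, over all good $r$ and all $v$, span $(\mathbb R^d)^n$. Choose a basis among them. Compose the corresponding maps, each with its own time parameter, and apply the result to $X$. This gives a continuous map $\mathbb R^{nd}\to(\mathbb R^d)^n$ that sends $0$ to $X$ and has invertible derivative at $0$. By Brouwer's fixed-point theorem, its image contains a neighbourhood of $X$, a contradiction.

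There are therefore vectors $a_1,\dots,a_n$, not all zero, such that
$$\sum_i\langle a_i,(r^*\xi)(x_i)\rangle=0\tag{5}$$
for every $\xi=\xi_v$ and every good $r$. We may assume that $a_1\ne0$.

**Step 2: the constraint has a finite-dimensional solution space.** Let $\mathfrak m$ be the space of smooth fields satisfying (5) for all rigid motions $r$. It is an invariant space for the neutral hypothesis of rigid motions. We apply Lemmas 4, 5 and 7 to that hypothesis and this space.

Taking $r=\mathrm{id}$ in (5) shows that $\xi\mapsto\langle a_1,\xi(x_1)\rangle$ lies in $N_{x_1}\cap\sum_{i\ge2}N_{x_i}$, and hence in $F$. As $F$ is invariant, it contains $\xi\mapsto\langle Ra_1,\xi(y)\rangle$ for every rotation $R$ and point $y$. These functionals separate the elements of $\mathfrak m$, so $\dim\mathfrak m\le\dim F<\infty$.

**Step 3: $\chi$ is smooth.** For each rotation $R$, the motion $x\mapsto Rx+b$ is good for almost every $b$. Integrating (5) over $b$ shows that every mollification of $\xi_v$ lies in $\mathfrak m$. The mollifications converge to $\xi_v$ in $L^1_{\mathrm{loc}}$, where finite-dimensional subspaces are closed. Thus $(D\chi)^{-1}$ agrees almost everywhere with a smooth matrix function $J$.

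Since $\chi$ is locally Lipschitz, the least singular value of $J$ is locally bounded away from zero. The weak derivative of $\chi$ is therefore the smooth invertible matrix $J^{-1}$. So $\chi$ is a smooth diffeomorphism.

**Step 4: $\chi$ is affine.** The rigid motions $r$ and their conjugates $\chi^{-1}r\chi$ generate a neutral representation hypothesis $G'\subseteq G$. It is not universal. It is not geometric either, because a translation-invariant Riemannian metric is flat. By Theorem 2, $\psi G'\psi^{-1}$ consists of affine maps for some $\psi$. Both $\psi$ and $\psi\circ\chi^{-1}$ then conjugate every rigid motion to an affine map. By Lemma 8, both are affine, and hence so is $\chi$. ∎

### C.1 A Lemma for Theorem 3

**Lemma 8.** *If $\kappa$ is a diffeomorphism of $\mathbb R^d$ and $\kappa r\kappa^{-1}$ is affine for every rigid motion $r$, then $\kappa$ is affine.*

*Proof.* After composing with an affine map, we may assume that $\kappa(0)=0$ and $D\kappa(0)=I$. For a rotation $R$, the affine map $\kappa R\kappa^{-1}$ fixes $0$ and has derivative $R$. So $\kappa(Rx)=R\kappa(x)$. Taking $R$ to be a half-turn in a plane containing $x$ and $\kappa(x)$ gives $\kappa(-x)=-\kappa(x)$. Thus $D\kappa$ is even.

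For translations, we have $\kappa(x+b)=A(b)\kappa(x)+\kappa(b)$, where $A(b+b')=A(b)A(b')$. Differentiating at $x=0$ gives $A=D\kappa$. Hence $A(2b)=A(b)A(-b)=I$ for every $b$, and $\kappa=\mathrm{id}$. ∎

## D Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

As in Sutter et al. (2025), we let each latent coordinate name the whole hidden state, and we send each new latent vector to a state that yields the desired output. Fix an admissible network, an algorithm, a placement and a finite set $\mathcal X_0$. All experiments below are over $\mathcal X_0$.

The **history** $c_\ell(e)$ consists of the base input of $e$ and the values $v_\eta(e)$ of all nodes in layers up to $\ell$. For a history $c$, let $c^+$ be its extension by one layer without interventions. Let $\operatorname{out}(c)$ be the output obtained by finishing the algorithm without interventions. Write $U_\ell=f^{L-1}\circ\dots\circ f^\ell$, with $U_L=\mathrm{id}$, and let $h_\ell(e)$ be the state at layer $\ell$ before intervention.

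We choose the maps layer by layer, maintaining three conditions.

1. The states $h_\ell(e)$ form a finite set.
2. The vector $U_\ell(h_\ell(e))$ determines $c_{\ell-1}(e)$.
3. Run from $h_\ell(e)$ without further interventions, the network predicts $\operatorname{out}(c_{\ell-1}(e))$.

**Base case.** For $\ell=1$, the conditions follow from admissibility and the finiteness of $\mathcal X_0$.

**Induction step.** List the states $h_\ell(e)$ as $p_1,\dots,p_m$, with histories $c^1,\dots,c^m$. Let $Z\subseteq\{1,\dots,m\}^d$ consist of the vectors that are constant on each block of this layer and on the unused coordinates. Let $\tau_\eta$ send a block with constant entry $i$ to the value of $\eta$ in $(c^i)^+$. If $z\in Z$ has entry $i$ on the unused coordinates, let $c(z)$ be $c^i$ extended by the values that the functions $\tau_\eta$ read from $z$.

We now assign a state $u(z)$ to each $z\in Z$. First set $u(i,\dots,i)=p_i$. For each remaining $z$ in turn, choose $u(z)$ so that the network predicts $\operatorname{out}(c(z))$ from it, and so that $U_\ell(u(z))$ differs from the images of all states assigned so far.

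Such a state exists. The margin by which a given output exceeds all others is a continuous function of the state, and by admissibility it takes both signs. It therefore takes infinitely many positive values. Since the margin factors through $U_\ell$, the states predicting that output have infinitely many images under $U_\ell$.

The states $u(z)$ are distinct. By universality, some $\phi_\ell\in\mathcal V$ satisfies $\phi_\ell(u(z))=z$ for all $z\in Z$. Induction on the nesting of $e$ shows that $z_\ell(e)\in Z$ and $c(z_\ell(e))=c_\ell(e)$. In particular, every $\tau_\eta$ reads the correct value.

The state after intervention is $u(z_\ell(e))$. From it, the network predicts $\operatorname{out}(c_\ell(e))$. This holds by construction for the new states, and by condition 3 for the states $p_i$. Its image under $U_\ell$ also determines $c_\ell(e)$. Indeed, images can coincide only among the $p_i$, and there condition 2 determines $c^i$, and hence $(c^i)^+$.

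The three conditions thus hold at the next layer. When $\ell=L$, the network predicts the algorithm's output. ∎

### D.2 Proof of Proposition 2

Consider algorithms with one inner node $v=x$ and output $O(x,v)$, where $O(x,x)=\mathtt T(x)$. Choose $m$ distinct pairs $(x_i,x_i')$ with $x_i\ne x_i'$. Experiment $i$ has base input $x_i$ and takes $v$ from $x_i'$. The required outputs $O(x_i,x_i')$ can be chosen freely, and we choose them independently and uniformly.

Fix a placement and an output $y$. Consider the triples $(\theta,h,h')$ for which patching base state $h$ from source state $h'$ under $\phi_\theta$ leads to prediction $y$. This set is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), and definable families in o-minimal structures have finite VC dimension (Laskowski, 1992).

There are finitely many placements. By the Sauer–Shelah lemma, all placements and parameters together therefore produce at most $Cm^D$ prediction vectors on our experiments, with $C$ and $D$ independent of $m$. By Hoeffding's inequality, each vector has IIA above $\frac12+\varepsilon$ with probability at most $e^{-2\varepsilon^2m}$. For large $m$, we have $Cm^De^{-2\varepsilon^2m}<1$, so some choice of $O$ defeats them all.

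For the last claim, it remains to exhibit an admissible network of this form. Take $\mathcal X=\mathbb Z\setminus\{0\}$ and $\mathtt T(x)=\operatorname{sign}(x)$, with one hidden layer $h=(x,0,\dots,0)$ whose first coordinate and its negative are the two scores. ∎
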